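# Variational Inequalities with Mean Nonexpansive Constraints and the Fixed Point Property for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**
Anh's hybrid inertial contraction algorithm, which solves a variational inequality over the fixed point set of a nonexpansive mapping $S$, is a perturbed iteration of $(1-\beta)S+\beta S^2$. We ask whether it is enough for $S$ to be mean nonexpansive with the weights $(1-\beta,\beta)$. For every $\beta\in(0,1)$, the algorithm can then converge to a wrong fixed point. If the cost step is moved in front of both evaluations of $S$, strong convergence is restored in Hilbert spaces, provided that $S$ has a fixed point and the cost mapping is strongly monotone and Lipschitz continuous. We then use the same averaging step to remove the restriction on the weights in the existence theory of Goebel and Japón Pineda. Every mean nonexpansive self-mapping of a nonempty bounded convex set in a normed space has approximate fixed points. If the set is a closed separable subset of a Banach space, the mapping has the same fixed points as some nonexpansive self-mapping. Hence a Banach space has the fixed point property for mean nonexpansive mappings if and only if it has it for nonexpansive mappings.

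**Keywords** Variational inequality problem · Fixed point constraints · Mean nonexpansive mapping · Inertial method · Fixed point property

**Mathematics Subject Classification (2010)** 47H09 · 47H10 · 47J20 · 47J25 · 65K10

## 1 Introduction

Consider a real Hilbert space $\mathcal H$ and two mappings $F,S:\mathcal H\to\mathcal H$, and write $\mathrm{Fix}(S)=\{x:Sx=x\}$. The problem $\mathrm{VIF}(F,S)$ asks for a point $x^*\in\mathrm{Fix}(S)$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in\mathrm{Fix}(S).$$

When $S$ is nonexpansive and $F$ is $\sigma$-strongly monotone and $L$-Lipschitz continuous, a standard solver is the hybrid steepest descent method of Yamada [19]. For the same data, Anh [2] studied the scheme

$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=(1-\gamma_k)Sw^k+\gamma_k[w^k-\lambda_kF(w^k)],\\ x^{k+1}=(1-\beta_k)Sw^k+\beta_kSz^k,\end{cases}\tag{1.1}$$

where $\theta_k=\min\{\mu_k,\tau_k/\|x^k-x^{k-1}\|\}$. He proved strong convergence when $\gamma_k\in(0,1)$,

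$$0<c_1\le\beta_k\le c_2<1,\qquad\gamma_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\tau_k/\gamma_k\to0,\tag{1.2}$$

$\{\mu_k\}$ is bounded, $\lambda_k\in(\sigma/L^2,2\sigma/L^2)$ and $\sup_k(1-2\lambda_k\sigma+\lambda_k^2L^2)<1$.

The last line of (1.1) is of the S-iteration type [1] and contains no multiple of $w^k$. With $\gamma_k=\theta_k=0$ and $\beta_k=\beta$, the scheme iterates the mapping $T_\beta=(1-\beta)S+\beta S^2$. This mapping is nonexpansive as soon as

$$(1-\beta)\|Sx-Sy\|+\beta\|S^2x-S^2y\|\le\|x-y\|,\quad\forall x,y,\tag{1.3}$$

and (1.3) allows $S$ itself to expand distances. This suggests a question that we have not found in the literature: *does the scheme need $S$ to be nonexpansive, or is (1.3) enough?*

Inequality (1.3) is the two-term case of the mean nonexpansiveness condition

$$\sum_{j=1}^m\alpha_j\|S^jx-S^jy\|\le\|x-y\|,\qquad\alpha_1>0,\quad\alpha_j\ge0,\quad\sum_{j=1}^m\alpha_j=1,\tag{1.4}$$

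of Goebel and Japón Pineda [11]. For this class, even the existence of feasible points is only partly understood. Let $S$ be a self-mapping of a bounded closed convex set $C$ in a Banach space. It was shown in [11] that, if $\alpha_1\ge2^{1/(1-m)}$, then $\inf_C\|x-Sx\|=0$, and $S$ has a fixed point whenever $C$ has the fixed point property for nonexpansive mappings. For (1.3), this restriction reads $\beta\le1/2$.

Whether any restriction on the weights is needed has remained open; see [7, 17]. Other conditions on the weights are given in [17, 18]. Gallagher, Japón and Lennard [9] settled the affine case, and Gallagher [6, 8] obtained demiclosedness and weak convergence results. The most recent advance known to us is due to Ma [15, Theorem 7], who proved existence for all weights in uniformly convex Banach spaces and complete CAT(0) spaces.

Our aim is to answer the question above together with the existence question behind it. We prove the following.

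- For every $\beta\in(0,1)$, the scheme (1.1) can converge to a wrong fixed point under (1.3) (Proposition 3.3).
- A rearranged scheme with the same cost per iteration converges strongly under (1.2), if $S$ has a fixed point and satisfies (1.3) for the weights that the scheme uses (Theorem 3.2).
- For all weights in (1.4), a self-mapping of a nonempty bounded convex set in any normed space has approximate fixed points (Theorem 4.1).
- For all weights, a self-mapping of a nonempty separable bounded closed convex set in any Banach space has the same fixed points as a nonexpansive self-mapping (Theorem 4.4).

The last result shows that the nonexpansive and mean nonexpansive fixed point properties of a Banach space coincide. Combined with the recent preprint [16], it gives fixed points in all reflexive spaces.

Section 2 contains definitions and lemmas. The algorithm, its convergence and the counterexample are in Section 3. In Section 4, the averaging step of the algorithm is applied to existence problems.

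## 2 Preliminaries

Let $C$ be a convex subset of a real normed space $X$. We call $S:C\to C$

- *nonexpansive*, if it is $1$-Lipschitz continuous;
- *$\alpha$-nonexpansive*, where $\alpha=(\alpha_1,\dots,\alpha_m)$, if (1.4) holds for all $x,y\in C$;
- *mean nonexpansive*, if it is $\alpha$-nonexpansive for some $\alpha$.

A nonexpansive mapping is $\alpha$-nonexpansive for every $\alpha$, and an $\alpha$-nonexpansive mapping is $1/\alpha_1$-Lipschitz continuous. A mapping $F:\mathcal H\to\mathcal H$ is *$\sigma$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$. The symbol $\rightharpoonup$ stands for weak convergence.

**Lemma 2.1** [3, Chapter 4] *If $T:\mathcal H\to\mathcal H$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. If $x^k\rightharpoonup\bar x$ and $x^k-Tx^k\to0$, then $T\bar x=\bar x$.*

The next two lemmas are elementary facts of renewal type. Related statements on distances along orbits appear in [8, 15].

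**Lemma 2.2** *Let $\alpha$ be as in (1.4). For a bounded sequence $\{d_n\}_{n\ge0}$ in $X$, put $e_n=d_n-\sum_j\alpha_jd_{n+j}$.*

*(a) There is $\kappa_0$, depending only on $\alpha$, such that $\sup_n\|d_n-d_{n+1}\|\le\kappa_0\sup_n\|e_n\|$.*

*(b) If $X=\mathbb R$ and $d_n,e_n\ge0$ for all $n$, then $\{d_n\}$ converges to $\inf_nd_n$.*

*Proof* Write $1-\sum_j\alpha_jz^j=(1-z)q(z)$, where $q(z)=\sum_{i=0}^{m-1}q_iz^i$ and $q_i=\sum_{j>i}\alpha_j$. Since $\alpha_1>0$, the only solution of $\sum_j\alpha_jz^j=1$ with $|z|\le1$ is $z=1$. Also $q(1)>0$. So $q$ has no zero in the closed unit disc, and $1/q(z)=\sum_{i\ge0}a_iz^i$ with $\kappa_0:=\sum_i|a_i|<\infty$. Substituting the shift operator on bounded sequences for $z$, we get

$$d_n-d_{n+1}=\sum_{i\ge0}a_ie_{n+i}.\tag{2.1}$$

This gives (a).

In case (b), $e_n=g_n-g_{n+1}$ with $g_n=\sum_iq_id_{n+i}\ge0$, so $\sum_ne_n<\infty$. By (2.1), $\sum_n|d_n-d_{n+1}|<\infty$, and $\{d_n\}$ converges. Since $e_n\ge0$, for each $n$ there is $n'>n$ with $d_{n'}\le d_n$. Hence the limit is the infimum. □

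**Lemma 2.3** *Let $C$ be bounded and let $S:C\to C$ be $\alpha$-nonexpansive. Then $\rho(x,y):=\lim_n\|S^nx-S^ny\|$ exists and is a pseudometric on $C$. Moreover, $\rho(x,y)\le\|x-y\|$ and*

$$\alpha_1\|Sx-Sy\|+(1-\alpha_1)\rho(x,y)\le\|x-y\|.\tag{2.2}$$

*Proof* Apply Lemma 2.2(b) to $d_n=\|S^nx-S^ny\|$, and use $d_j\ge\rho(x,y)$ for $j\ge2$ in (1.4). □

The proof in [2] controls a fixed point residual by the progress made in one step. Under (1.3), we use two consecutive steps instead.

**Lemma 2.4** *Let $0<c\le1/2$. Let $S:\mathcal H\to\mathcal H$ satisfy (1.3) for two weights $\beta,\beta'\in[c,1-c]$, and let $Sp=p$. There is $\kappa$, depending only on $c$, such that*

$$\|ST_\beta x-T_\beta x\|^2\le\kappa\left(\|x-p\|^2-\|T_{\beta'}T_\beta x-p\|^2\right),\quad\forall x\in\mathcal H.\tag{2.3}$$

*In particular, $\mathrm{Fix}(T_\beta)=\mathrm{Fix}(S)$.*

*Proof* The case $x=p$ is clear. After a translation and a dilation, we may assume that $p=0$ and $\|x\|=1$. Put

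$$u=T_\beta x,\qquad v=T_{\beta'}u,\qquad\Delta=1-\|v\|.$$

Then $1-\Delta\le\|u\|\le1$ and $\Delta\le1-\|v\|^2$. So it suffices to prove $\|Su-u\|=O(\sqrt\Delta)$, where all implied constants depend only on $c$. Both $S$ and $S^2$ are $1/c$-Lipschitz continuous, so this bound is trivial if $\Delta\ge c/4$. Assume that $\Delta<c/4$. We write $a\approx b$ for $\|a-b\|=O(\sqrt\Delta)$, and set $e=u/\|u\|$ and $e'=v/\|v\|$.

*Step 1: segments are mapped close to rays.* Let $(y,T,d)$ be either $(x,T_\beta,e)$ or $(u,T_{\beta'},e')$. In both cases $\langle Ty,d\rangle\ge\|y\|-\Delta$. Since $T$ is nonexpansive and $T0=0$, for $0\le s\le t\le1$ we have

$$\langle T(ty)-T(sy),d\rangle\ge\langle Ty,d\rangle-(1-t)\|y\|-s\|y\|\ge(t-s)\|y\|-\Delta.\tag{2.4}$$

Subtract this from (1.3) for the pair $ty,sy$. For $j=1,2$, the vector $h=S^j(ty)-S^j(sy)$ then satisfies

$$0\le\|h\|-\langle h,d\rangle\le\Delta/c.\tag{2.5}$$

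We have $\|h\|\le1/c$ and $\big\|h-\|h\|d\big\|^2=2\|h\|(\|h\|-\langle h,d\rangle)$. Taking $s=0$ gives

$$S^j(ty)\approx\|S^j(ty)\|\,d,\qquad0\le t\le1,\quad j=1,2.\tag{2.6}$$

*Step 2: the two rays are close.* For every $y\in\mathcal H$ and $T\in\{T_\beta,T_{\beta'}\}$, we have $\|Ty\|\le\|Sy\|/c$. Thus $\|Sx\|\ge c\|u\|$, and there is $t\in[0,1]$ with $\|S(tx)\|=c\|u\|$. By (2.6), $S(tx)\approx cu$.

Put $w=S(cu)$. Then $w\approx S^2(tx)$, so (2.6) with $y=x$ gives $w\approx\|w\|e$. With $y=u$, it gives $w\approx\|w\|e'$. By (2.4),

$$\|w\|\ge c\|T_{\beta'}(cu)\|\ge c(c\|u\|-\Delta)\ge c^2/2.$$

Hence $e'\approx e\approx u$. With $\varphi(t)=\|S(tu)\|$, we obtain

$$S(tu)\approx\varphi(t)u,\qquad0\le t\le1.\tag{2.7}$$

*Step 3: the number $s:=\varphi(1)$ is close to $1$.* Suppose that $s\le1$. By (2.7), $S^2u\approx S(su)$. By (2.5), $\langle S(su),e'\rangle\le\langle Su,e'\rangle+\Delta/c\le s+\Delta/c$. Therefore

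$$1-\Delta=(1-\beta')\langle Su,e'\rangle+\beta'\langle S^2u,e'\rangle\le s+O(\sqrt\Delta).$$

Suppose that $s>1$, and choose $t\in(0,1)$ with $\varphi(t)=1$. By (2.7), $S^2(tu)\approx Su$. Applying (1.3) to the pair $tu,0$, we get

$$1\ge(1-\beta')+\beta'\big(s-O(\sqrt\Delta)\big).$$

In both cases $|s-1|=O(\sqrt\Delta)$, and (2.7) yields $Su\approx u$. This proves (2.3).

Finally, if $T_\beta x=x$, then (2.3) with $\beta'=\beta$ gives $Sx=x$. The converse is clear. □

## 3 Algorithm and Its Convergence

We treat $\mathrm{VIF}(F,S)$ under the following hypotheses.

($A_1$) $F$ is $\sigma$-strongly monotone and $L$-Lipschitz continuous, where $\sigma,L>0$.

($A_2$) For every $k$, the mapping $S$ satisfies (1.3) on $\mathcal H$ with $\beta=\beta_k$.

($A_3$) $\mathrm{Fix}(S)\ne\emptyset$.

($A_4$) The parameters $\beta_k,\gamma_k,\tau_k,\mu_k$ are positive and satisfy (1.2).

A nonexpansive mapping satisfies ($A_2$) for any weights. For a $(1-\beta,\beta)$-nonexpansive mapping, one takes $\beta_k=\beta$.

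**Algorithm 3.1** (Hybrid inertial algorithm for mean nonexpansive constraints)

*Initialization:* Choose $x^0,x^1\in\mathcal H$.

*Iterative steps:* for $k=1,2,\dots$

*Step 1.* Put $\theta_k=\mu_k$ if $x^k=x^{k-1}$, and $\theta_k=\min\{\mu_k,\tau_k/\|x^k-x^{k-1}\|\}$ otherwise.

*Step 2.* Put

$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=w^k-\gamma_kF(w^k),\\ x^{k+1}=(1-\beta_k)Sz^k+\beta_kS(Sz^k).\end{cases}$$

Like (1.1), the algorithm evaluates $F$ once and $S$ twice per iteration.

**Theorem 3.2** *Under ($A_1$)–($A_4$), the problem $\mathrm{VIF}(F,S)$ has exactly one solution $x^*$, and the iterates of Algorithm 3.1 converge to $x^*$ in norm.*

*Proof* Write $T_k=T_{\beta_k}$. By Lemmas 2.1 and 2.4, $\mathrm{Fix}(S)=\mathrm{Fix}(T_1)$ is closed and convex. So ($A_1$) gives a unique solution $x^*$.

Put $\nu_k=\sigma\gamma_k/2$. For large $k$ we have $\gamma_k\le\sigma/L^2$, and then $I-\gamma_kF$ is Lipschitz continuous with constant

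$$\sqrt{1-2\sigma\gamma_k+\gamma_k^2L^2}\le1-\nu_k.$$

Since $\|w^k-x^k\|\le\tau_k$,

$$\|x^{k+1}-x^*\|\le\|z^k-x^*\|\le(1-\nu_k)\|x^k-x^*\|+\tau_k+\gamma_k\|F(x^*)\|.$$

The last two terms are $O(\nu_k)$. Hence $\{x^k\}$ is bounded and $z^k-x^k\to0$.

Let $s_k=\|x^k-x^*\|^2$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

$$s_{k+1}\le\|z^k-x^*\|^2\le(1-\nu_k)\|w^k-x^*\|^2+2\gamma_k\langle F(x^*),x^*-z^k\rangle.$$

Because $\tau_k=o(\gamma_k)$, it follows for large $k$ that

$$s_{k+1}\le(1-\nu_k)s_k+\nu_kp_k,\qquad p_k=\frac4\sigma\langle F(x^*),x^*-x^k\rangle+o(1).\tag{3.1}$$

Next, $x^k=T_{k-1}x^{k-1}+o(1)$ and $x^{k+1}=T_kT_{k-1}x^{k-1}+o(1)$. Lemma 2.4 with $c=\min\{c_1,1-c_2\}$ therefore gives

$$\|Sx^k-x^k\|^2\le\kappa(s_{k-1}-s_{k+1})+o(1).\tag{3.2}$$

Fix $\varepsilon>0$ and let $J=\{k:p_k>\varepsilon\}$. We claim that $Sx^k-x^k$ does not tend to zero along any infinite subset of $J$. Otherwise $T_1x^k-x^k\to0$ along that subset, and a further subsequence converges weakly to some $\bar x\in\mathrm{Fix}(T_1)=\mathrm{Fix}(S)$. Along it, $p_k\to\frac4\sigma\langle F(x^*),x^*-\bar x\rangle\le0$, which contradicts the definition of $J$.

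By (3.1) and (3.2), there is thus $\eta>0$ such that, for all large $k$,

$$s_{k+1}\le s_{k-1}-\eta\quad\text{if }k\in J,\qquad s_{k+1}\le(1-\nu_k)s_k+\nu_k\varepsilon\quad\text{if }k\notin J.\tag{3.3}$$

So $m_k=\max\{s_{k-1},s_k,\varepsilon\}$ is eventually nonincreasing. Let $m_\infty$ be its limit, and suppose that $m_\infty>\varepsilon$. By (3.1), $s_k\le s_{k-1}+o(1)$. Hence $m_k-o(1)\le s_{k-1}\le m_k$, and $s_k\to m_\infty$. The first alternative in (3.3) can then occur only finitely often. The second alternative and $\sum_k\nu_k=\infty$ give $m_\infty\le\varepsilon$, a contradiction.

Thus $\limsup_ks_k\le\varepsilon$ for every $\varepsilon>0$. □

The original position of the cost step does not work, even for Lipschitz constants arbitrarily close to $1$.

**Proposition 3.3** *Let $\beta\in(0,1)$ and $0<\varepsilon\le\beta/8$. There are a $(1+2\varepsilon)$-Lipschitz mapping $S:\mathbb R^3\to\mathbb R^3$ satisfying (1.3), a point $u\in\mathbb R^3$, and parameters with $\beta_k=\beta$ satisfying all the conditions of [2], with the following property. For $F(x)=x-u$ and $x^0=x^1=0$, the iterates (1.1) converge to a fixed point of $S$ that does not solve $\mathrm{VIF}(F,S)$.*

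*Proof* With $r_+=\max\{r,0\}$, define

$$h(t,a,b)=\max\Big\{0,\ \frac{t+b}2,\ t-\varepsilon(a-t)_+\Big\},\qquad S(t,a,b)=\big(h(t,a,b),\,0,\,a\big).$$

The mapping $S$ is positively homogeneous, and $\mathrm{Fix}(S)=\{(t,0,0):t\ge0\}$. Its range lies in the half-plane $P=\{(t,0,b):t\ge0\}$. On $P$ we have $S(t,0,b)=(\max\{t,(t+b)/2\},0,0)$, so $S$ is nonexpansive there.

We verify (1.3). Every segment splits into finitely many subsegments, on each of which one of the following holds.

- $h$ equals $0$, $(t+b)/2$ or $t$. Then $S$ is nonexpansive on the subsegment, and so is $S^2$.
- $a\ge t$ and $h=t-\varepsilon(a-t)$. Then $S$ has Lipschitz constant at most $1+2\varepsilon$. Since $h\le a$, we have $S^2(t,a,b)=((h+a)/2,0,0)$, which has Lipschitz constant at most $\sqrt{(1+\varepsilon^2)/2}\le3/4$.

Since $(1-\beta)(1+2\varepsilon)+3\beta/4\le1$, inequality (1.3) holds on every subsegment. Summing over the subsegments proves (1.3), as well as the Lipschitz bound for $S$.

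Put $q=(1+\beta)/2$, $\eta=\varepsilon(1-q)/3$ and $u=(\eta,1,0)$. The solution of $\mathrm{VIF}(F,S)$ is the projection of $u$ onto $\mathrm{Fix}(S)$, namely $(\eta,0,0)\ne0$. Let

$$B=\{(t,0,b):0\le t\le q,\ |b|\le q\},\qquad\Psi(\xi)=(1-\beta)S\xi+\beta S(S\xi+u).$$

For $\xi\in B$, we have $S\xi=(t',0,0)$ with $0\le t'\le q$. As $h$ is nondecreasing in $t$,

$$h(t'+\eta,1,0)\le q':=\max\Big\{\frac{q+\eta}2,\ q+\eta-\varepsilon(1-q-\eta)\Big\}<q.$$

Hence

$$\Psi(\xi)=(t'',0,\beta),\qquad0\le t''\le(1-\beta)q+\beta q'<q,\qquad0<\beta<q.\tag{3.4}$$

Here $\sigma=L=1$. Take $\lambda_k=3/2$, $\gamma_k=1/(k+k_0)$, $\tau_k=\gamma_k^2$ and $\mu_k=1$, and put $\xi^k=x^k/(\lambda_k\gamma_k)$. Suppose that $\xi^k\in B$. With constants independent of $k$ and $k_0$, the scheme (1.1) gives

$$w^k=x^k+O(\gamma_k^2),\qquad z^k=Sx^k+\lambda_k\gamma_ku+O(\gamma_k^2).$$

By homogeneity and $\gamma_k/\gamma_{k+1}=1+\gamma_k$, we get $\xi^{k+1}=\Psi(\xi^k)+O(\gamma_k)$. Also $\xi^{k+1}\in P$, because $x^{k+1}$ is a convex combination of values of $S$. For $k_0$ large enough, (3.4) now gives $\xi^{k+1}\in B$.

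Since $\xi^1=0\in B$, all $\xi^k$ lie in $B$. Therefore $x^k\to0$. □

## 4 Application to Existence Problems in Banach Spaces

We now turn to the existence of fixed points, for any number of weights and with no geometric assumption on the norm. Throughout this section:

($B_1$) $C$ is a nonempty convex subset of a normed space $X$, with diameter $D<\infty$.

($B_2$) $S:C\to C$ is $\alpha$-nonexpansive, where $\alpha=(\alpha_1,\dots,\alpha_m)$ is as in (1.4).

We write $r(x)=\|x-Sx\|$.

**Theorem 4.1** *Under ($B_1$) and ($B_2$), $\inf_{x\in C}r(x)=0$.*

*Proof* Let $r_*=\inf_Cr$. We first show that $S$ is almost nonexpansive along a midpoint step that starts at an almost minimizer of $r$.

Let $r(x)\le r_*+\eta$ and $y=(x+Sx)/2$, so that $\|x-y\|=\|y-Sx\|\le(r_*+\eta)/2$. For the pseudometric of Lemma 2.3, we have $\rho(x,Sx)=\lim_nr(S^nx)\ge r_*$. Hence

$$\rho(x,y)\ge\rho(x,Sx)-\|y-Sx\|\ge\frac{r_*-\eta}2.$$

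Inserting this in (2.2), and then using $r(y)\le\|y-Sx\|+\|Sx-Sy\|$, we obtain

$$\|Sx-Sy\|\le\frac{r_*}2+\frac\eta{\alpha_1}-\frac\eta2,\qquad r(y)\le r_*+\frac\eta{\alpha_1}.\tag{4.1}$$

The rest is the argument of Ishikawa [13] and of Goebel and Kirk [12], with error terms. Fix $N\ge1$ and $\varepsilon>0$. Choose $x_0$ with $r(x_0)\le r_*+\varepsilon\alpha_1^N$, and put $x_{k+1}=(x_k+Sx_k)/2$. By (4.1) and induction, $r(x_k)\le r_*+\varepsilon\alpha_1^{N-k}$ and

$$\|Sx_{k+1}-Sx_k\|\le r_*/2+\varepsilon,\qquad0\le k<N.$$

Define $b_0=0$ and $b_{n+1}=2b_n+n+1$. We claim that

$$\|Sx_N-x_{N-n}\|\ge(1+n/2)r_*-b_n\varepsilon,\qquad0\le n\le N.\tag{4.2}$$

This is clear for $n=0$. Assume it for some $n<N$, and let $k=N-n-1$. The identity

$$Sx_N-x_k=2(Sx_N-x_{k+1})-(Sx_N-Sx_k)$$

gives

$$\|Sx_N-x_k\|\ge(2+n)r_*-2b_n\varepsilon-(n+1)(r_*/2+\varepsilon),$$

which is (4.2) for $n+1$.

Thus $D\ge(1+N/2)r_*-b_N\varepsilon$. Letting $\varepsilon\to0$ and then $N\to\infty$, we conclude that $r_*=0$. □

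To pass to exact fixed points, we look for a nonexpansive mapping with the same fixed points as $S$. In Lemma 2.4 this mapping was $T_\beta$. For general norms, that choice fails as soon as $\beta\ge1/2$.

**Example 4.2** In $C[0,1]$, let $f_t(s)=|s-t|$ for $t\in[0,1]$, and let $C$ be the closed convex hull of these functions. For $1/2\le\beta<1$, put

$$z=(1-\beta)f_1+\beta f_0,\qquad H(x)=\Big(1-\frac{\|x-z\|}{1-\beta}\Big)_+,\qquad Sx=f_{H(x)}.$$

Since $\|z-f_t\|\ge z(t)\ge1-\beta$, we have $H(f_t)=0$ for all $t$. Thus $S^2$ is the constant $f_0$. As $\|f_t-f_{t'}\|=|t-t'|$, inequality (1.3) holds. However, $T_\beta z=z$ while $Sz=f_1\ne z$.

We therefore apply the averaging step repeatedly and insert other mappings into it. From now on, assume also:

($B_3$) $X$ is a Banach space and $C$ is closed.

Let $\mathcal N$ be the smallest family of self-mappings of $C$ that contains $I$ and is closed under compositions, finite convex combinations with rational coefficients, and the operation

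$$\Phi(W_1,\dots,W_m)=\sum_{j=1}^m\alpha_j\,W_j\circ S^j.$$

The last line of Algorithm 3.1 is $\Phi(I,I)$. The family $\mathcal N$ is countable, and its members are nonexpansive by (1.4). Moreover, each $W\in\mathcal N$ has a constant $c(W)$ such that

$$\|Wx-x\|\le c(W)\,r(x),\quad\forall x\in C.\tag{4.3}$$

Indeed, (4.3) is preserved by the three operations, because

$$\|Wy-x\|\le\|y-x\|+\|Wx-x\|,\qquad\|S^jx-x\|\le\sum_{i=0}^{j-1}\alpha_1^{-i}\,r(x).$$

Convex semigroups with a property like (4.3) go back to Bruck [5] and are also used in [16].

For $x\in C$, let $K(x)$ be the closure of $\{Wx:W\in\mathcal N\}$. This set is closed and convex, contains $x$, and is invariant under every member of $\mathcal N$. The difficulty is that $S$ need not belong to $\mathcal N$. The next lemma recovers invariance under $S$.

**Lemma 4.3** *Let $W_1,W_2,\dots$ be a sequence in $\mathcal N$ in which every member of $\mathcal N$ occurs. Let $\omega_i>0$ with $\sum_i\omega_i=1$. If $x=\sum_i\omega_iW_ix$, then $S(K(x))\subset K(x)$ and $\inf_{W\in\mathcal N}r(Wx)=0$.*

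*Proof* Write $K=K(x)$.

*Step 1: if $y\in C$ and $\mathrm{dist}(K,K(y))=0$, then $K\subset K(y)$.* The function $\psi=\mathrm{dist}(\cdot,K(y))$ is convex and continuous. Every $W\in\mathcal N$ is nonexpansive and preserves $K(y)$, so $\psi(Wx)\le\psi(x)$. Hence

$$\psi(x)\le\sum_i\omega_i\psi(W_ix)\le\psi(x).$$

All the weights are positive, so $\psi(Wx)=\psi(x)$ for every $W\in\mathcal N$. Thus $\psi$ is constant on $K$, and its infimum over $K$ is zero.

*Step 2: $K\subset K(S^jy)$ for all $y\in K$ and $j\ge1$.* Define members of $\mathcal N$ by

$$A_0=I,\qquad A_{n+1}=\Phi(A_n,\dots,A_n),\qquad V_N=\frac1N\sum_{n=0}^{N-1}A_n.$$

Then $V_N-\sum_j\alpha_jV_N\circ S^j=(A_0-A_N)/N$. Lemma 2.2(a), applied to $d_n=V_NS^ny$, gives

$$\|V_NS^jy-V_Ny\|\le j\kappa_0D/N.$$

Since $V_Ny\in K$ and $V_NS^jy\in K(S^jy)$, these two sets are at distance zero. Step 1 applies.

*Step 3: $Sy\in K$ for all $y\in K$.* Let $u\in K$ and $\varepsilon>0$. By Step 2, there are $G_2,\dots,G_m\in\mathcal N$ with $\|G_jS^jy-u\|\le\varepsilon$. The point $\Phi(I,G_2,\dots,G_m)y$ belongs to $K$ and lies within $\varepsilon$ of $\alpha_1Sy+(1-\alpha_1)u$. Since $K$ is closed, the contraction

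$$u\mapsto\alpha_1Sy+(1-\alpha_1)u$$

maps $K$ into itself. Its iterates converge to $Sy$, so $Sy\in K$.

Theorem 4.1, applied to the restriction of $S$ to $K$, now gives $\inf_Kr=0$. The last assertion follows from the continuity of $r$. □

**Theorem 4.4** *Assume ($B_1$)–($B_3$), and let $C$ be separable. Then there is a nonexpansive mapping $R:C\to C$ with $\mathrm{Fix}(R)=\mathrm{Fix}(S)$. In particular, one of these sets is nonempty if and only if the other is.*

*Proof* We use rapidly decreasing weights, as Bruck [4] did to intersect nonexpansive retracts. Let $\omega_i=i/(i+1)!$, so that

$$\sum_{i\ge1}\omega_i=1,\qquad\sum_{i>n}\omega_i=\frac{\omega_n}n.$$

Choose a sequence $\{u_n\}\subset C$ such that every point of $C$ is the limit of a subsequence. Let $W_1,W_3,W_5,\dots$ list all the members of $\mathcal N$.

We choose the mappings with even indices recursively. Given $W_i$ for $i<2n$, put

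$$M_n=1+\max_{i<2n}c(W_i),\qquad E_n=\Big\{y\in C:r(y)\le\frac{\omega_{2n}}{nM_n}\Big\}.$$

By Theorem 4.1, $E_n$ is nonempty. Choose $W_{2n}\in\mathcal N$ and $y_n\in E_n$ such that

$$\|W_{2n}u_n-y_n\|\le\inf\{\|Wu_n-y\|:W\in\mathcal N,\ y\in E_n\}+\frac1n.\tag{4.4}$$

The mapping $R=\sum_i\omega_iW_i$ is a nonexpansive self-mapping of $C$. By (4.3), $\mathrm{Fix}(S)\subset\mathrm{Fix}(R)$.

Conversely, let $Rx=x$. By Lemma 4.3, for each $n$ there is $W\in\mathcal N$ with $Wx\in E_n$. So the infimum in (4.4) is at most $\|u_n-x\|$, and

$$\|W_{2n}x-y_n\|\le2\|u_n-x\|+\frac1n.$$

For $i<2n$, (4.3) gives

$$\|W_ix-y_n\|\le\|x-y_n\|+\|W_iy_n-y_n\|\le\|x-y_n\|+\frac{\omega_{2n}}n.$$

For $i>2n$, we use $\|W_ix-y_n\|\le D$. Summing these estimates with the weights $\omega_i$, we get

$$\|x-y_n\|\le(1-\omega_{2n})\|x-y_n\|+\frac{\omega_{2n}}n+\omega_{2n}\Big(2\|u_n-x\|+\frac1n\Big)+\frac{\omega_{2n}D}{2n}.$$

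Consequently,

$$\|x-y_n\|\le2\|u_n-x\|+\frac{2+D}n.$$

Along a subsequence with $u_n\to x$, we have $y_n\to x$. Since $r(y_n)\to0$ and $r$ is continuous, $Sx=x$. □

A Banach space has the *fixed point property* for a class of mappings if every self-mapping in that class of a nonempty bounded closed convex subset has a fixed point. The *weak fixed point property* is defined in the same way with weakly compact convex subsets.

**Corollary 4.5** *Let $X$ be a real Banach space, not necessarily separable, and let $\alpha$ be as in (1.4).*

*(a) A nonempty separable bounded closed convex set $C\subset X$ has the fixed point property for $\alpha$-nonexpansive self-mappings if and only if it has it for nonexpansive self-mappings.*

*(b) The space $X$ has the fixed point property for $\alpha$-nonexpansive mappings if and only if it has it for nonexpansive mappings. The same holds for the weak fixed point property.*

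*Proof* Nonexpansive mappings are $\alpha$-nonexpansive, which gives one implication in each statement. The other implication in (a) follows from Theorem 4.4.

For (b), let $S$ be an $\alpha$-nonexpansive self-mapping of a nonempty bounded closed convex set $C$. Take $x\in C$ and put

$$C_0=\{x\},\qquad C_{n+1}=\mathrm{conv}\big(C_n\cup S(C_n)\big).$$

The closure of $\bigcup_nC_n$ is separable, bounded, convex and invariant under $S$. It is weakly compact if $C$ is. Apply (a) to this set. □

For example, Corollary 4.5(b) gives the fixed point property for all mean nonexpansive mappings in uniformly nonsquare spaces, by [10], and in Lin's nonreflexive renorming of $\ell_1$, by [14].

The main theorem of the preprint [16] states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point. With Corollary 4.5(b), it gives the following result, which is the only one here that depends on [16].

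**Corollary 4.6** *Every mean nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

We do not know whether separability can be omitted from Theorem 4.4.

## References

1. Agarwal, R.P., O'Regan, D., Sahu, D.R.: Iterative construction of fixed points of nearly asymptotically nonexpansive mappings. J. Nonlinear Convex Anal. **8**, 61–79 (2007)
2. Anh, P.N.: Hybrid inertial contraction algorithms for solving variational inequalities with fixed point constraints in Hilbert spaces. Acta Math. Vietnam. **47**, 743–753 (2022)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
4. Bruck, R.E.: A common fixed point theorem for a commuting family of nonexpansive mappings. Pacific J. Math. **53**, 59–71 (1974)
5. Bruck, R.E.: A common fixed point theorem for compact convex semigroups of nonexpansive mappings. Proc. Amer. Math. Soc. **53**, 113–116 (1975)
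6. Gallagher, T.M.: The demiclosedness principle for mean nonexpansive mappings. J. Math. Anal. Appl. **439**, 832–842 (2016)
7. Gallagher, T.M.: Fixed point results for a new mapping related to mean nonexpansive mappings. Adv. Oper. Theory **2**, 1–16 (2017)
8. Gallagher, T.M.: A weak convergence theorem for mean nonexpansive mappings. arXiv:1611.09390 (2016)
9. Gallagher, T.M., Japón, M., Lennard, C.: The nonexpansive and mean nonexpansive fixed point properties are equivalent for affine mappings. J. Fixed Point Theory Appl. **22** (2020)
10. García-Falset, J., Llorens-Fuster, E., Mazcuñán-Navarro, E.M.: Uniformly nonsquare Banach spaces have the fixed point property for nonexpansive mappings. J. Funct. Anal. **233**, 494–514 (2006)
11. Goebel, K., Japón Pineda, M.: A new type of nonexpansiveness. In: Proceedings of the 8th International Conference on Fixed Point Theory and Applications, Chiang Mai (2007)
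12. Goebel, K., Kirk, W.A.: Iteration processes for nonexpansive mappings. Contemp. Math. **21**, 115–123 (1983)
13. Ishikawa, S.: Fixed points and iteration of a nonexpansive mapping in a Banach space. Proc. Amer. Math. Soc. **59**, 65–71 (1976)
14. Lin, P.K.: There is an equivalent norm on $\ell_1$ that has the fixed point property. Nonlinear Anal. **68**, 2303–2308 (2008)
15. Ma, Y.: The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799 (2026)
16. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
17. Piasecki, Ł.: Classification of Lipschitz Mappings. CRC Press, Boca Raton (2013)
18. Wesołowski, K.: Fixed points of α-nonexpansive mappings. Technical Transactions, Fundamental Sciences **1-NP**, 5–14 (2015)
19. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. Stud. Comput. Math. **8**, 473–504 (2001)
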